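# Averaging of Decomposable Graphs by a Single Inclusion–Exclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Kangas, Niinimäki, and Koivisto (UAI 2015) showed that a decomposable function can be summed over all rooted junction trees on $n$ nodes in $O(n^3 3^n)$ time and $O(n3^n)$ space. We give a short, self-contained proof of their theorem. We drop the junction property, sum over the resulting larger class of trees, and restore the property by one application of inclusion–exclusion. The proof needs neither a subset convolution algorithm nor tables indexed by pairs of sets. It also improves the bounds to $O(n^2 3^n)$ time and $O(n2^n)$ space.

## 1 INTRODUCTION

In a *decomposable graphical model*, a joint distribution factorizes over the cliques and separators of a chordal graph. Under standard parameter priors, so does the marginal likelihood of the graph (Dawid and Lauritzen 1993). Bayesian structure learning therefore leads to sums of such products over all decomposable graphs. These sums are usually estimated by Markov chain Monte Carlo (Giudici and Green 1999, Green and Thomas 2013).

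Kangas et al. (2015) gave an exact algorithm for the case where each graph is counted once for each of its rooted junction trees. Their main result (Theorem 1 of that paper) bounds the cost by $O(n^3 3^n)$ time and $O(n3^n)$ space, and theirs is the only proof we know of. It starts from three recurrences over pairs of disjoint sets, whose correctness is carried over from an earlier optimization algorithm (Kangas et al. 2014). Each recurrence is then accelerated separately. One uses the fast zeta transform, and another an extension of that transform to pairs of sets. The third calls fast subset convolution (Björklund et al. 2007) for every choice of a clique, a cardinality, and a least element. Finally, the three computations are interleaved level by level.

Most of this work serves to record which nodes each subtree may use. In this paper we keep no such record. We let a tree introduce the same node several times, which makes its subtrees independent of one another. The junction trees are then the trees that introduce every node exactly once, and inclusion–exclusion picks them out. The term for a set $X$ involves only cliques within $X$, so it costs $O(n^2 2^{|X|})$ operations. These costs add up to $O(n^2 3^n)$.

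The techniques have well-known sources. Sieving paths out of walks goes back to Kohn et al. (1977) and Karp (1982). Nederlof (2013) extended the method to trees by means of *branching walks*, the closest precedent for our argument. The observation that a cover of the right total size is a partition also underlies fast subset convolution, and Lokshtanov and Nederlof (2010) showed in general how to save space by postponing the inversion to the end of a computation. The split of a tree into a root clique, subtrees, and separators follows Kangas et al. (2014), and we compute subset sums by the method of Yates (1937). Our contribution is a relaxation of junction trees to which these ideas apply directly.

After stating the problem (Sect. 2), we give the complete proof (Sect. 3) and comment on its scope (Sect. 4).

## 2 PRELIMINARIES

We recall only what is needed to state the theorem. See Lauritzen (1996) for background.

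### 2.1 DECOMPOSABILITY AND JUNCTION TREES

Let $V=\{1,\dots,n\}$ with $n\ge 1$. We speak of the *nodes* of a graph on $V$ and of the *vertices* of a tree. We write $[Q]$ for the indicator of a statement $Q$, and abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$.

A *clique* of a graph $G$ on $V$ is a maximal complete set of nodes. A *junction tree* of $G$ is a tree on the cliques of $G$ in which, for every node, the cliques containing that node form a connected subtree. The graph is *decomposable* if it has a junction tree. Its *separators* are the intersections of adjacent cliques, one for each edge of the tree. As a multiset, they do not depend on the choice of the tree. Listing the cliques of a rooted junction tree with parents before children gives the equivalent description by the running intersection property.

A real-valued function $\varphi$ of decomposable graphs is *decomposable* if

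$$\varphi(G)=\frac{\prod_{C}\varphi_{\mathrm c}(C)}{\prod_{S}\varphi_{\mathrm s}(S)}$$

for some set functions $\varphi_{\mathrm c}$ and $\varphi_{\mathrm s}$, where $C$ runs over the cliques of $G$ and $S$ over its separators. Let $\tau(G)$ and $\kappa(G)$ be the numbers of junction trees and cliques of $G$, so that $G$ has $\tau(G)\kappa(G)$ rooted junction trees. Kangas et al. (2015) call a function of the form $\varphi\tau\kappa$ *RPT-decomposable*, after their recursive partition trees.

### 2.2 COMPUTATIONAL TASK

Given $\varphi_{\mathrm c}$ and $\varphi_{\mathrm s}$, the task is to compute the *marginal*

$$Z=\sum_G \varphi(G)\,\tau(G)\,\kappa(G),$$

where $G$ runs over the decomposable graphs on $V$. As in the original theorem, arithmetic operations and table look-ups have unit cost, and space is measured in stored numbers.

We may assume that $\varphi_{\mathrm s}$ is nowhere zero. Indeed, a set $S$ with $|S|\le n-2$ is a separator of the graph with cliques $S+v$, $v\notin S$, so $\varphi$ is defined only if $\varphi_{\mathrm s}(S)\ne0$. Larger sets are never separators, and we can reset their values to $1$.

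## 3 EXACT AVERAGING

We prove the theorem of Kangas et al. (2015) in the following stronger form.

**Theorem 1.** *For every RPT-decomposable function on $n$ nodes, $O(n^2 3^n)$ time and $O(n2^n)$ space suffice to compute the marginal $Z$.*

Their application to edge probabilities inherits the new bounds, by their own reduction.

**Corollary 2.** *Let a random graph follow a distribution proportional to a given RPT-decomposable function. For any set $E$ of $m$ edges, $O(2^m n^2 3^n)$ time and $O(n2^n)$ space suffice to compute the probability that all edges of $E$ are present.*

*Proof.* For $J\subseteq E$, let $Z_J$ be the marginal after $\varphi_{\mathrm c}(C)$ is set to zero for every $C$ that contains an edge of $J$. This removes exactly the graphs that have an edge in $J$. The probability is thus $\sum_{J\subseteq E}(-1)^{|J|}Z_J/Z$. □

To prove the theorem, we express $Z$ in terms of relaxed trees (Sects. 3.1 and 3.2) and then sum over those trees (Sects. 3.3–3.5).

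### 3.1 RELAXED TREES

**Definition 1** (relaxed tree)**.** A *relaxed tree* $T$ is a finite rooted tree in which the children of each vertex are ordered, and each vertex $t$ is labeled by two sets $S_t\subsetneq C_t\subseteq V$, subject to

$$S_t\subsetneq C_p\quad\text{whenever $p$ is the parent of $t$.}$$

We call $C_t$ the *bag* of $t$ and say that $t$ *introduces* the nodes in $C_t\setminus S_t$. The *base* of $T$ is $S_{\mathrm{root}}$, and its *size* is the total number of introductions, $\sum_t|C_t\setminus S_t|$. Its *weight* is

$$w(T)=\prod_t\frac{\varphi_{\mathrm c}(C_t)}{d_t!}\ \prod_{t\ne\mathrm{root}}\frac1{\varphi_{\mathrm s}(S_t)},$$

where $d_t$ is the number of children of $t$. The tree is *exact* if its base is empty and it introduces every node of $V$ exactly once.

Every vertex introduces a node, so there are finitely many relaxed trees of each size. Let $T_v$ be the forest induced by the vertices whose bags contain $v$. Since $S_t\subseteq C_p$, we have:

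$(*)$ If the base is empty, then the top vertex of each component of $T_v$ introduces $v$.

**Lemma 3.** *The exact trees have total weight $Z$.*

*Proof.* Take a rooted junction tree of a graph $G$ and order the children of each vertex. Let $C_t$ be the clique at $t$. Put $S_t=C_t\cap C_p$ if $t$ has parent $p$, and $S_{\mathrm{root}}=\varnothing$. Cliques are nonempty and pairwise incomparable, so the result is a relaxed tree. It is exact, because each $v$ is introduced precisely at the top of the subtree $T_v$.

As the cliques are distinct, the $\prod_t d_t!$ orderings give distinct exact trees, whose weights sum to $\varphi(G)$. Each of these trees determines $G$ and the rooted junction tree. It remains to show that every exact tree $T$ arises in this way.

By $(*)$, each $T_v$ is connected and $v$ is introduced only at its top. Hence no node of $C_t\cap C_p$ is introduced at $t$, which gives $S_t=C_t\cap C_p$. Adjacent bags are therefore incomparable. The same follows for any two bags: if $C_t\subseteq C_{t'}$ with $t\neq t'$, then by connectedness $C_t$ lies within the next bag on the path from $t$ to $t'$.

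Let $G$ be the graph that joins two nodes when they share a bag. Every bag is complete in $G$. Conversely, let $K$ be a nonempty complete set, and choose $v\in K$ so that the top $t$ of $T_v$ is as deep as possible. For each $u\in K$, the subtree $T_u$ meets $T_v$ at or below $t$, and its top is no deeper than $t$. Thus $T_u$ contains $t$, and so $K\subseteq C_t$. It follows that the bags are the cliques of $G$, each occurring once, and that $T$ comes from a rooted junction tree of $G$. □

### 3.2 INCLUSION–EXCLUSION

For $X\subseteq V$, let $a_X$ be the total weight of the relaxed trees that have empty base, size $n$, and all bags within $X$.

**Lemma 4.** *We have*

$$Z=\sum_{X\subseteq V}(-1)^{n-|X|}\,a_X. \tag{1}$$

*Proof.* Consider a relaxed tree with empty base and size $n$, and let $U$ be the union of its bags. Its weight enters the right-hand side with coefficient

$$\sum_{U\subseteq X\subseteq V}(-1)^{n-|X|}=[U=V].$$

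By $(*)$, every node of $U$ is introduced at least once. There are $n$ introductions in all, so $U=V$ if and only if the tree is exact. Now apply Lemma 3. □

### 3.3 GENERATING FUNCTIONS

Fix $X$. In this subsection and the next, all bags and all sets $S$ and $C$ are subsets of $X$. Define formal power series in $z$ by

$$f(S)=\sum_{T\text{ with base }S}w(T)\,z^{\operatorname{size}(T)},$$

$$h(C)=\sum_{S\subsetneq C}\frac{f(S)}{\varphi_{\mathrm s}(S)}, \tag{2}$$

$$g(C)=\varphi_{\mathrm c}(C)\exp h(C). \tag{3}$$

Sizes are positive, so $f$ and $h$ have no constant terms and the exponential is well defined. The number $a_X$ is the coefficient of $z^n$ in $f(\varnothing)$.

A tree with base $S$ consists of a root bag $C\supsetneq S$ and a sequence of $d\ge0$ relaxed trees. The only constraint is that each of these has a proper subset of $C$ as its base. The root contributes $z^{|C\setminus S|}\varphi_{\mathrm c}(C)/d!$, and the sequences of length $d$ together contribute $h(C)^d$. Summing over $d$ and $C$ gives

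$$f(S)=\sum_{C\supsetneq S}z^{|C\setminus S|}\,g(C). \tag{4}$$

### 3.4 COMPUTING THE COEFFICIENTS

Following Yates, we build up the sums (2) and (4) one node at a time. Let $h_i(C)$ and $f_i(S)$ be these sums restricted to the terms with $C\setminus S\subseteq\{1,\dots,i\}$. Thus $f_0=h_0=0$, $f_n=f$, and $h_n=h$. Let a superscript $(k)$ denote the coefficient of $z^k$. The constant terms are

$$f_i^{(0)}=h_i^{(0)}=0,\qquad g^{(0)}=\varphi_{\mathrm c},$$

and for $1\le i,k\le n$ we have

$$f_i^{(k)}(S)=f_{i-1}^{(k)}(S)+[i\in X\setminus S]\,\Big(g^{(k-1)}(S+i)+f_{i-1}^{(k-1)}(S+i)\Big), \tag{5}$$

$$h_i^{(k)}(C)=h_{i-1}^{(k)}(C)+[i\in C]\,\Big(\frac{f_n^{(k)}(C-i)}{\varphi_{\mathrm s}(C-i)}+h_{i-1}^{(k)}(C-i)\Big), \tag{6}$$

$$g^{(k)}(C)=\frac1k\sum_{j=1}^k j\,h_n^{(j)}(C)\,g^{(k-j)}(C). \tag{7}$$

In both (5) and (6), the three terms correspond to the cases where $C\setminus S$ omits $i$, equals $\{i\}$, or properly contains $\{i\}$. The degree drops by one in (5) because introducing $i$ uses one factor $z$. Equation (7) compares the coefficients of $z^{k-1}$ in $g(C)'=h(C)'g(C)$, the derivative of (3).

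**Algorithm: Computing the marginal**

> For each $X\subseteq V$ in turn:
>
> 1. Initialize the constant terms.
> 2. For $k=1,\dots,n$, evaluate (5) for $i=1,\dots,n$, then (6) for $i=1,\dots,n$, and then (7). Each evaluation ranges over all subsets of $X$.
> 3. Add $(-1)^{n-|X|}f_n^{(n)}(\varnothing)$ to a running total, initially zero.

In this order, every value on a right-hand side is available when it is needed. By Lemma 4, the final total is $Z$.

### 3.5 TIME AND SPACE REQUIREMENTS

For fixed $X$ and $k$, each of (5)–(7) takes $O(n2^{|X|})$ operations. Since $\sum_{X\subseteq V}2^{|X|}=3^n$, the total time is $O(n^23^n)$.

We keep all coefficients of $g$ and $h_n$ computed so far, but only the current and the previous coefficient of the other series. These form $O(n)$ tables of at most $2^n$ entries, which are reused for every $X$. The space is therefore $O(n2^n)$, and Theorem 1 follows. □

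**Example 1.** Let $n=3$ and $\varphi_{\mathrm c}=\varphi_{\mathrm s}=1$. Equations (2)–(4) give $a_X=0,\ \tfrac32,\ 18,\ \tfrac{143}2$ for $|X|=0,1,2,3$. By (1),

$$Z=\tfrac{143}{2}-3\cdot18+3\cdot\tfrac32=22.$$

A direct count agrees. The empty graph has nine rooted junction trees, each of the six graphs with one or two edges has two, and the triangle has one.

## 4 CONCLUDING REMARKS

Once the junction property is left to inclusion–exclusion, the sum over partitions in the original proof becomes the exponential of a power series in one variable. All tables are indexed by single sets, and the degree dictates the order of evaluation. Kangas et al. (2015) asked for more space-efficient algorithms. For exact averaging, Theorem 1 brings the space to within a factor $O(n)$ of the size of the input tables.

Like the original, the result counts exact arithmetic operations. The alternating sum (1) may lose precision in floating-point arithmetic, and we make no claim about practical speed. The proof uses subtraction, so it does not extend to maximization. The sampling theorems of Kangas et al. (2015) are separate results, which we have not addressed.
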